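# On the Dimension Dependence of the Differential Privacy of Penalty MCMC

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the differential privacy of the penalty algorithm with Gaussian random walk proposals in $d$ dimensions. Existing analyses charge every iteration the worst-case sensitivity of the log-acceptance ratio. Assuming only Lipschitz log-likelihoods, we show that the same algorithm can release of order $d$ times as many samples and proposals for the same privacy budget. A matching lower bound shows that this is optimal. If the noisy log-likelihood ratios are released too, the gain persists up to logarithmic factors from a randomly perturbed initial value, whereas from a fixed initial value no such gain is possible in general. No smoothness, convexity or mixing condition is used. We also treat data sharing and exponential families.

## 1 Introduction

Samples from a posterior distribution carry information about every individual whose record enters the likelihood. Differential privacy (Dwork et al., 2006) limits that information by requiring that no single record has much effect on the law of what is published.

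**Definition 1 (Differential privacy).** A randomised algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private if
$$P(\mathcal A(y)\in S)\le e^{\epsilon}P(\mathcal A(\tilde y)\in S)+\delta$$
for all measurable $S$ and all data sets $y,\tilde y$ that differ in one entry.

### 1.1 Private Monte Carlo methods

The penalty algorithm (Ceperley and Dewing, 1999) is a Metropolis–Hastings (MH) algorithm that keeps its target distribution despite Gaussian noise in the log-acceptance ratio. Yıldırım (2016) proposed using that noise for privacy. The main theorem of that paper states that, with $n$ records and sensitivity $cn^{-\alpha}$, of order $n^{2\alpha}/\log n$ iterations can be run with $\epsilon=O(1)$ and polynomially small $\delta$. Yıldırım and Ermiş (2019) developed the method further.

The sharpest analysis known to us is that of Räisä et al. (2021), who use the exact privacy curve of a composition of Gaussian mechanisms. They also report that performance deteriorates quickly with the dimension, and identify this as a major limitation.

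Other private acceptance tests, designed for subsampling, are given by Heikkilä et al. (2019) and Zhang and Zhang (2023). These too are calibrated to the worst-case sensitivity. Bertazzi et al. (2025) derive privacy from convergence assumptions and, separately, study Langevin algorithms.

### 1.2 Contribution

Worst-case sensitivity allows the differing record to be chosen afresh after each proposal is seen. In Definition 1, however, the two data sets are fixed before the run. Their log-likelihoods differ by one Lipschitz function $g$, and what matters is how much $g$ changes over the proposed moves. From this we obtain three results.

- Releasing all samples and proposals of $k$ iterations has a squared privacy cost proportional to $k+d\log(k/\delta)$, in place of $kd$.
- If the noisy log-likelihood ratios are also released, the cost is at most of order $k\log(k/\delta)\log(2d)$, provided that the initial value is given a Gaussian perturbation.
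- For $\delta$ polynomially small in $k$ and $d$, the first bound is optimal. The second is optimal up to the factor $\log(2d)$ once $d\ge\log(1/\delta)$. Without the perturbation, the cost $kd$ is attained.

The algorithm's transitions are unchanged, so it remains exact.

That random directions reduce sensitivity is known in private zeroth-order optimisation. Zhang et al. (2024) use this to lower a clipping threshold for smooth losses, and Kornowski et al. (2024) use a high-probability sensitivity for nonsmooth losses. Those methods query symmetric differences $g(\theta+hZ)-g(\theta-hZ)$, which have mean zero. MH requires the one-sided difference $g(\theta+hZ)-g(\theta)$, whose mean can be as large as the worst case. Our main task is to show that the chain cannot exploit the points where this happens, whatever the posterior.

### 1.3 Outline

Section 2 describes the algorithm and bounds the increments of a Lipschitz function along its path. Section 3 contains the main theorem, the lower bounds and two special cases. Section 4 concludes.

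## 2 The penalty algorithm

Let $\pi$ be a positive density on $\mathbb R^d$ and let $h,\sigma>0$. Iteration $t$ proposes $\theta_t'=\theta_{t-1}+hZ_t$ with $Z_t\sim\mathcal N(0,I_d)$. It then draws $\hat\lambda_t\sim\mathcal N(\lambda_t,\sigma^2)$, where $\lambda_t=\log\{\pi(\theta'_t)/\pi(\theta_{t-1})\}$, and accepts with probability $\min\{1,\exp(\hat\lambda_t-\sigma^2/2)\}$. With $A_t$ the indicator of acceptance,
$$\theta_t=\theta_{t-1}+hA_tZ_t. \tag{1}$$
The chain is reversible with respect to $\pi$ (Ceperley and Dewing, 1999).

Integrating out the noise, the acceptance probability is $a_\sigma(\lambda_t)\in(0,1)$, where
$$a_\sigma(\lambda)=\Phi\Big(\frac\lambda\sigma-\frac\sigma2\Big)+e^\lambda\Phi\Big(-\frac\lambda\sigma-\frac\sigma2\Big),\qquad a_\sigma'(\lambda)=e^\lambda\Phi\Big(-\frac\lambda\sigma-\frac\sigma2\Big),$$
and $\Phi$ is the standard normal distribution function. In particular,
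$$0<(\log a_\sigma)'\le1. \tag{2}$$

### 2.1 Statistical properties

Fix $k\ge1$, $\delta\in(0,1)$ and a function $g$ that is $L$-Lipschitz for the Euclidean norm. Throughout the paper,
$$s=Lh,\qquad \Lambda=\log(12k/\delta),\qquad \Delta_t=g(\theta'_t)-g(\theta_{t-1}).$$
The results of this subsection hold for any acceptance rule. We use only (1) and a filtration $(\mathcal F_t)$ to which $(\theta_t,Z_t,A_t)$ is adapted, with $Z_t$ independent of $\mathcal F_{t-1}$.

Call $\xi$ *$K$-sub-Gaussian* if $\mathbb Ee^{u\xi}\le e^{u^2K^2/2}$ for all real $u$. This implies $P(\xi>K\sqrt{2x})\le e^{-x}$. If $f$ is $K$-Lipschitz and $Z$ is a standard normal vector, then $f(Z)-\mathbb Ef(Z)$ is $K$-sub-Gaussian (Boucheron et al., 2013, Theorem 5.5). Hence
$$\Delta_t=b(\theta_{t-1})+\xi_t,\qquad b(\theta)=\mathbb Eg(\theta+hZ)-g(\theta), \tag{3}$$
where $\xi_t$ is $s$-sub-Gaussian given $\mathcal F_{t-1}$.

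The difficulty lies in $b$. For example, $g(\theta)=L\|\theta\|$ has $b(0)$ of order $s\sqrt d$. We will use the following standard bound, proved in the Appendix.

**Lemma 1.** *If $\xi_1,\dots,\xi_k$ is an adapted sequence and each term is $K$-sub-Gaussian given the past, then for $x>0$,*
$$P\Big(\big(\textstyle\sum_t\xi_t^2\big)^{1/2}>K(\sqrt k+\sqrt{2x})\Big)\le e^{-x}.$$

Our first proposition shows that the dimension enters the accepted increments only additively. Its proof uses forward and backward martingales, an idea of Lyons and Zheng (1988), applied here from the midpoint of each step.

**Proposition 1.** *For any initial law, with probability at least $1-\delta/4$,*
$$\sum_{t=1}^kA_t\Delta_t^2\le25s^2\big(\sqrt k+\sqrt{d\Lambda}\big)^2 .$$

*Proof.* Condition on $\theta_0$ and rescale, so that $\theta_0=0$ and $L=h=1$. We first treat a walk without rejections.

Let $B$ be a standard Brownian motion in $\mathbb R^d$ and put $M_j=B_{j-1/2}$. For $1\le j\le k$ define
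$$F_j=g(B_j)-\mathbb E[g(B_j)\mid M_j],\qquad G_j=g(B_{j-1})-\mathbb E[g(B_{j-1})\mid M_j],$$
and write $g(B_j)-g(B_{j-1})=F_j-G_j+E_j$.

Given $(B_u)_{u\le j-1/2}$, the law of $B_j$ is $\mathcal N(M_j,I_d/2)$. Given $(B_u)_{u\ge j-1/2}$, the law of $B_{j-1}$ is $\mathcal N(r_jM_j,r_jI_d/2)$, where $r_j=1-1/(2j-1)$. Thus Lemma 1, with $K=2^{-1/2}$, applies to $(F_j)$ in forward time and to $(G_j)$ in reverse time. With probability at least $1-2e^{-x}$,
$$\|F\|+\|G\|\le\sqrt{2k}+2\sqrt x .$$

The remainder $E_j$ is the difference of the means of $g$ under these two normal laws. Coupling them through the same standard normal vector gives
$$|E_j|\le(1-r_j)\|M_j\|+(1-\sqrt{r_j})\sqrt{d/2}\le\frac{\|M_j\|+\sqrt{d/2}}{2j-1}.$$
Since $\sum_j(2j-1)^{-2}<5/4$, we obtain
$$\|E\|\le Y+\sqrt{5d/8},\qquad Y^2=\sum_{j=1}^k\frac{\|M_j\|^2}{(2j-1)^2}.$$

Write $M_j=2^{-1/2}(U_1+\dots+U_{2j-1})$ with independent standard normal vectors $U_i$. Hardy's inequality,
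$$\sum_m\Big\|\frac1m\sum_{i\le m}U_i\Big\|^2\le4\sum_i\|U_i\|^2,$$
shows that the seminorm $Y$ is a $\sqrt2$-Lipschitz function of $(U_i)$. So $Y\le\mathbb EY+2\sqrt x$ with probability at least $1-e^{-x}$. Moreover,
$$\mathbb EY^2=\frac d2\sum_{j=1}^k\frac1{2j-1}\le d\Big(\frac12+\frac14\log k\Big),$$
which gives $(\mathbb EY+\sqrt{5d/8})^2\le d(9/4+\tfrac12\log k)\le d\Lambda$. Altogether, with probability at least $1-3e^{-x}$,
$$\Big(\sum_{j=1}^k\{g(B_j)-g(B_{j-1})\}^2\Big)^{1/2}\le\sqrt{2k}+4\sqrt x+\sqrt{d\Lambda}. \tag{4}$$

For each fixed $J\subseteq\{1,\dots,k\}$, the increments $(Z_t)_{t\in J}$ form a Gaussian walk of at most $k$ steps, to which (4) applies. Take $x=k\log2+\log(12/\delta)$. With probability at least $1-\delta/4$, the bound then holds for all $2^k$ sets $J$, and so for the set of accepted iterations. For this $x$, its right side is at most
$$(\sqrt2+4\sqrt{\log2})\sqrt k+5\sqrt{d\Lambda}\le5(\sqrt k+\sqrt{d\Lambda}).\qquad\square$$

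Proposition 1 leaves open the possibility that the chain reaches a point where $|b|$ is large and rejects many proposals there. A random initial value excludes this.

**Proposition 2.** *If $\theta_0\sim\mathcal N(\theta_*,dh^2I_d)$ for a fixed $\theta_*$, then with probability at least $1-\delta/3$,*
$$\max_{t\le k}|\Delta_t|\le5s\sqrt{\Lambda\log_2(9d)} .$$

The proof needs three known inequalities. Write $\gamma_\tau=\mathcal N(0,\tau I_d)$, let $W$ be the quadratic Wasserstein distance, and let $\mathcal I(\nu)=\int\|\nabla\nu\|^2/\nu$ be the Fisher information. For laws $\rho,\nu$ with finite second moments,
$$W^2(\rho,\gamma_\tau)\le2\tau\,\mathrm{KL}(\rho\,\|\,\gamma_\tau), \tag{5}$$
$$\mathcal I(\rho*\gamma_\tau)\le d/\tau, \tag{6}$$
$$\mathcal I(\rho*\gamma_\tau)\le\mathcal I(\nu)+4W^2(\rho,\nu)/\tau^2. \tag{7}$$

Inequality (5) is due to Talagrand (1996), and (6) follows from the convexity of $\mathcal I$. Inequality (7) is the regularising estimate for gradient flows (Ambrosio et al., 2008; see also Daneri and Savaré, 2010, Theorem 2.6, equation (2.11) with $\lambda=0$). It is applied to the entropy, whose squared Wasserstein slope is $\mathcal I$ and whose flow at time $\tau/2$ is convolution with $\gamma_\tau$.

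*Proof of Proposition 2.* Rescale so that $L=h=1$.

*Step 1: the sequence of distinct states.* Only $\theta_0,\dots,\theta_{k-1}$ matter, so we may continue the process forever with $A_t=1$ for $t\ge k$. Let $T_0=0$ and let $T_1<T_2<\cdots$ be the acceptance times. Then $T_{i+1}-T_i\le k$, so for $f\ge0$,
$$\mathbb E[f(Z_{T_{i+1}})\mid\mathcal F_{T_i}]\le\sum_{l=1}^k\mathbb E[f(Z_{T_i+l})\mid\mathcal F_{T_i}]=k\int f\,d\gamma_1 .$$

Realise $\theta_0$ as the end point $X_d$ of a standard Gaussian walk $X_0=\theta_*,X_1,\dots,X_d$, and put $X_{d+i}=\theta_{T_i}$. Given the past, each increment of $X$ has law at most $k\gamma_1$. By iteration, a sum of $\tau$ consecutive increments has conditional law at most $k^\tau\gamma_\tau$.

Fix $j\ge d$ and put $r=4\sqrt{\Lambda\log_2(9d)}$. We claim that
$$P(b(X_j)>r)\le e^{-\Lambda}. \tag{8}$$
Suppose not, and let $Q$ be $P$ conditioned on $\{b(X_j)>r\}$, so that $Q\le e^\Lambda P$. We will show that $\mathbb E_Qb(X_j)\le r$, a contradiction. This way of deriving a tail bound from a transport inequality goes back to Marton (1986).

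*Step 2: comparison with the heat flow.* Let $m=\lfloor\log_2(d+1)\rfloor-1$. Then $0\le m\le\log_2d$ and $d2^{-m}<4$. For $0\le i\le m+1$, let $\rho_i$ be the law under $Q$ of $X_{t_i}$, where $t_i=j+1-2^i\ge0$. For $i\le m$, put $\nu_i=\rho_{i+1}*\gamma_{2^i}$. These laws have finite second moments by Step 1.

Fix $i\le m$ and write $\tau=2^i$, $X=X_{t_{i+1}}$ and $V=X_{t_i}-X$. The joint law of $(X,V)$ under $Q$ is at most $e^\Lambda k^\tau\,P_X\otimes\gamma_\tau$. The chain rule for relative entropy therefore gives
$$\mathbb E_Q\,\mathrm{KL}(Q_{V\mid X}\,\|\,\gamma_\tau)\le\Lambda+\tau\log k .$$
Applying (5) conditionally on $X$ and averaging the couplings, we obtain
$$W^2(\rho_i,\nu_i)\le2^{i+1}(\Lambda+2^i\log k). \tag{9}$$

*Step 3: summing over scales.* For $i<m$, apply (7) with $\rho=\rho_{i+1}$, $\nu=\nu_{i+1}$ and $\tau=2^i$. By (9),
$$\mathcal I(\nu_i)\le\mathcal I(\nu_{i+1})+32\log k+16\Lambda2^{-i}.$$
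By (6), $\mathcal I(\nu_m)\le4$. Summing and using $\log k\le\Lambda$ gives
$$\mathcal I(\nu_0)\le4+32(m+1)\Lambda .$$

*Step 4: conclusion.* For $u>0$, the function $g*\gamma_u$ is smooth and its gradient has norm at most one. The heat equation and integration by parts give
$$\int b\,d\nu_0=-\frac12\int_0^1\!\!\int\nabla(g*\gamma_u)\cdot\nabla\nu_0\,d\theta\,du\le\frac12\int\|\nabla\nu_0\|\,d\theta\le\frac12\sqrt{\mathcal I(\nu_0)} .$$
The function $b$ is $2$-Lipschitz, and $W(\rho_0,\nu_0)\le2\sqrt\Lambda$ by (9). Since $\Lambda>2$,
$$\mathbb E_Qb(X_j)\le\sqrt{1+8(m+1)\Lambda}+4\sqrt\Lambda\le\sqrt{2+16(m+3)\Lambda}\le r .$$
This proves (8). The same bound holds for $-b$, by replacing $g$ with $-g$.

Each of $\theta_0,\dots,\theta_{k-1}$ is one of $X_d,\dots,X_{d+k-1}$. Also $P(|\xi_t|>\sqrt{2\Lambda})\le2e^{-\Lambda}$ in (3). Outside an event of probability at most $4ke^{-\Lambda}=\delta/3$, we therefore have $|\Delta_t|\le r+\sqrt{2\Lambda}\le5r/4$ for all $t\le k$. $\square$

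## 3 Differential privacy of the penalty algorithm

Let $y=(y_1,\dots,y_n)$ be conditionally independent records and let $\eta$ be a prior density. We take $\eta$ and the likelihoods to be positive on $\mathbb R^d$. The target is $\pi(\theta)\propto\eta(\theta)\prod_ip(y_i\mid\theta)$, and the data enter the algorithm only through
$$D(y,\theta,\theta')=\sum_{i=1}^n\{\log p(y_i\mid\theta')-\log p(y_i\mid\theta)\}.$$

### 3.1 The algorithm in the privacy context

**Algorithm 1: Iteration $t$ of the penalty algorithm.**

1. Draw $Z_t\sim\mathcal N(0,I_d)$ and set $\theta'_t=\theta_{t-1}+hZ_t$.
2. The data owner draws $\hat D_t\sim\mathcal N(D(y,\theta_{t-1},\theta'_t),\sigma^2)$.
3. Accept $\theta'_t$ with probability $\min\{1,\,e^{\hat D_t-\sigma^2/2}\eta(\theta'_t)/\eta(\theta_{t-1})\}$.

The law of $\theta_0$ does not depend on the data. We consider two views of the adversary, both of which appear in Yıldırım (2016), where they receive the same guarantee.

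- The *chain view* consists of $\theta_0$ and $(\theta'_t,\theta_t)_{t\le k}$.
- The *full view* also contains $(\hat D_t)_{t\le k}$.

The initial value and the proposals are public in both views. They must be drawn from their stated laws, so the adversary observes them but does not choose them.

### 3.2 The main result

**Assumption 1.** For any two possible records $z,\tilde z$, the function $\theta\mapsto\log p(\tilde z\mid\theta)-\log p(z\mid\theta)$ is $L$-Lipschitz.

Recall that $s=Lh$ and $\Lambda=\log(12k/\delta)$, and put
$$\epsilon(\mu)=\mu^2/2+\mu\sqrt{2\log(4/\delta)} .$$

**Theorem 1.** *Let Assumption 1 hold, and let $k\ge1$ and $\delta\in(0,1)$.*

*(a) If $s\sqrt d\le1/5$, then for any initial law the chain view is $(\epsilon(\mu),\delta)$-differentially private with*
$$\mu=\frac{13\,s}{\min\{\sigma,1\}}\big(\sqrt k+\sqrt{d\Lambda}\big).$$

*(b) If $\theta_0\sim\mathcal N(\theta_*,dh^2I_d)$ for a fixed $\theta_*$, then the full view is $(\epsilon(\mu),\delta)$-differentially private with*
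$$\mu=\frac{5s}{\sigma}\sqrt{k\Lambda\log_2(9d)} .$$

**Remarks.** The worst-case sensitivity of $D$ is $L\|\theta'_t-\theta_{t-1}\|\approx s\sqrt d$. At the same noise level, exact Gaussian composition as in Räisä et al. (2021) therefore gives $\mu\approx s\sqrt{kd}/\sigma$.

To compare in the terms of Yıldırım (2016), let $s\sqrt d=cn^{-\alpha}$, $\delta=n^{-\beta}$ and $\sigma=1$, with $d$ at most polynomial in $n$. Part (a) gives
$$\epsilon\le13c\sqrt{2\beta k_0}+o(1)\qquad\text{for}\qquad k=\lfloor k_0\,d\,n^{2\alpha}/\log n\rfloor .$$
The table lists the orders of $k$ compatible with $\epsilon=O(1)$. Its last column follows from Theorem 2 below.

| Setting | Earlier analyses | Theorem 1 | Upper limit |
|---|---|---|---|
| Chain view, any start | $\dfrac{n^{2\alpha}}{\log n}$ | $\dfrac{d\,n^{2\alpha}}{\log n}$ | $\dfrac{d\,n^{2\alpha}}{\log n}$ |
| Full view, Gaussian start, $d\ge\log n$ | $\dfrac{n^{2\alpha}}{\log n}$ | $\dfrac{d\,n^{2\alpha}}{\log^2n\,\log(2d)}$ | $\dfrac{d\,n^{2\alpha}}{\log^2n}$ |
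| Full view, fixed start | $\dfrac{n^{2\alpha}}{\log n}$ | not applicable | $\dfrac{n^{2\alpha}}{\log n}$ |

The gain is in the dimension. For fixed $d$, the order in $n$ cannot be improved. We have not optimised the constants, so parts (a) and (b) improve the numerical guarantee only for large $d$. Section 3.3 gives leading constant one for smooth models.

The extra iterations yield proportionally more effective samples. Suppose that $-\log\pi$ is twice continuously differentiable, with Hessian between $\kappa_-I_d$ and $\kappa_+I_d$ for every data set, where $\kappa_->0$. Take $h^2=1/(\kappa_+d)$ and $\sigma=1$. The MH chain then has spectral gap at least a universal constant times $\kappa_-h^2$ (Andrieu et al., 2024, Theorem 1). The same holds for the right spectral gap of the penalty chain, because (2) gives $a_1(\lambda)\ge a_1(0)\min\{1,e^\lambda\}$.

If $L^2\Lambda^2/\kappa_+$ is sufficiently small, part (a) at $\epsilon=1$ thus permits an effective sample size of order at least
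$$k\kappa_-h^2\asymp\frac{\kappa_-}{L^2\log(4/\delta)}.$$
This is also the number of *independent exact* posterior draws permitted by the guarantee $\mu=L/\sqrt{\kappa_-}$ per draw of Gopi et al. (2022). Worst-case accounting permits $d$ times fewer.

**Proof of the main result.** We need a composition bound in which the costs are random. The following is the usual supermartingale argument behind privacy filters (see Feldman and Zrnic, 2021). Its proof is in the Appendix.

**Lemma 2.** *Let $P,\tilde P$ be two laws of a finite sequence $(O_i)$. Let $p_i,\tilde p_i$ be the conditional laws of $O_i$ given the earlier terms, and assume that they are mutually absolutely continuous. Suppose that there are costs $v_i\ge0$, depending only on the earlier terms, such that*
$$\int(dp_i/d\tilde p_i)^u\,dp_i\le e^{u(u+1)v_i/2}\qquad\text{for all }u>0. \tag{10}$$
*If $P(\sum_iv_i>\mu^2)\le3\delta/4$, then $P(S)\le e^{\epsilon(\mu)}\tilde P(S)+\delta$ for all $S$.*

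We use the following costs.

- Equal laws have cost $0$.
- Two normal laws with variance $\sigma^2$ and means differing by $\Delta$ have cost $\Delta^2/\sigma^2$. By data processing for Rényi divergence, this cost is also valid after any common randomised map.
- Two Bernoulli laws with log-odds $x$ and $x-w$ have cost $w^2/4$.

For the last item, put $\psi(x)=\log(1+e^x)$. The logarithm of the left side of (10) is $\psi(x+uw)-(u+1)\psi(x)+u\psi(x-w)$. This is at most $u(u+1)w^2/8$, because $\psi''\le1/4$.

*Proof (Theorem 1).* Fix an ordered pair of data sets $y,\tilde y$ differing in record $i$, and let $P,\tilde P$ be the corresponding laws. Put
$$g(\theta)=\log p(\tilde y_i\mid\theta)-\log p(y_i\mid\theta).$$
At iteration $t$, replacing $y$ by $\tilde y$ shifts both $D$ and $\lambda_t$ by $\Delta_t$.

*Part (b).* Reveal $\theta_0$, and then $\theta'_t,\hat D_t,A_t$ in turn for each $t$. Only $\hat D_t$ has a nonzero cost, namely $\Delta_t^2/\sigma^2$. By Proposition 2, the total cost exceeds $\mu^2$ with $P$-probability at most $\delta/3$. Lemma 2 applies.

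*Part (a).* We charge the cost of rejections to acceptances. This adapts the target-charging idea of Cohen and Lyu (2023) to the random costs $\Delta_t^2$.

Let $a_t$ and $\tilde a_t$ be the acceptance probabilities of the current proposal under $y$ and $\tilde y$. Call iteration $t$ *small* if $|\Delta_t|\le2s\sqrt d$, which implies $|\Delta_t|\le2/5$. Put $q_t=\min\{1,3a_t\}$ if $t$ is small, and $q_t=1$ otherwise. By (2), both $a_t$ and $\tilde a_t$ are at most $q_t$.

Generate the decision in two stages. First draw $C_t\sim\mathrm{Bernoulli}(q_t)$, and reject if $C_t=0$. If $C_t=1$, accept with probability $a_t/q_t$ under $P$ and $\tilde a_t/q_t$ under $\tilde P$. This leaves both laws of the chain view unchanged. It therefore suffices to prove the privacy inequality when $\theta'_t,C_t,A_t$ are revealed in turn.

Since the pair $y,\tilde y$ is fixed, $q_t$ is the same function of $(\theta_{t-1},\theta'_t)$ under both laws. So $C_t$ has cost zero. For $A_t$ there are three cases.

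- If $C_t=0$, the cost is zero.
- If $C_t=1$ and $q_t=1$, the decision is a randomised function of $\hat D_t$, and has cost $\Delta_t^2/\sigma^2$.
- If $C_t=1$ and $q_t<1$, the two acceptance probabilities are $1/3$ and $e^z/3$, where $|z|\le|\Delta_t|\le2/5$ by (2). On this range the log-odds of $e^z/3$ has derivative $(1-e^z/3)^{-1}\le2$. Hence $\Delta_t^2$ is a valid cost.

The total cost is thus at most $\sum_tC_t\Delta_t^2/\min\{\sigma,1\}^2$. We bound this sum under $P$, writing $R=\sqrt k+\sqrt{d\Lambda}$.

For small iterations put $w_t=C_t\Delta_t^2/(4s^2d)\in[0,1]$, and for the others put $w_t=0$. Whenever $w_t>0$, the conditional probability of $A_t=1$ is at least $1/3$. Hence, given everything revealed before $A_t$,
$$\mathbb E\,e^{-w_tA_t}\le1-\frac{1-e^{-w_t}}3\le1-\frac{1-e^{-1}}{3}\,w_t\le e^{-w_t/5}.$$
It follows that $\mathbb E\exp(\sum_tw_t/5-\sum_tw_tA_t)\le1$. By Markov's inequality and Proposition 1, with probability at least $1-e^{-\Lambda}-\delta/4$,
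$$\sum_{t\text{ small}}C_t\Delta_t^2\le5\sum_tA_t\Delta_t^2+20s^2d\Lambda\le145s^2R^2 .$$

If $t$ is not small, then $\|Z_t\|>2\sqrt d\ge2\,\mathbb E\|Z_t\|$. Consequently
$$|\Delta_t|\le s\|Z_t\|\le2s(\|Z_t\|-\mathbb E\|Z_t\|).$$
By Lemma 1, with probability at least $1-e^{-\Lambda}$,
$$\sum_{t\text{ not small}}\Delta_t^2\le4s^2(\sqrt k+\sqrt{2\Lambda})^2\le8s^2R^2 .$$

Thus $\sum_tC_t\Delta_t^2\le153s^2R^2\le(13sR)^2$ outside an event of probability at most $\delta/4+2e^{-\Lambda}\le3\delta/4$. Lemma 2 completes the proof. $\square$

The theorem also holds for a truncated walk, in which proposals longer than a given radius are rejected without accessing the data. Such iterations have cost zero, we set $C_t=0$ for them, and Propositions 1 and 2 apply as before. This version satisfies the almost sure sensitivity assumption of Yıldırım (2016).

#### 3.2.1 On the sharpness of the bounds

The next theorem limits what can be proved under Assumption 1. It also shows that the random initial value in part (b) is needed.

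**Theorem 2.** *Let $\sigma=1$, $s\sqrt d\le1/5$ and $7\le\ell\le k$, where $\ell=\log(1/\delta)$. Fix $n\ge1$ and the initial law. Suppose that a view is $(\epsilon,\delta)$-differentially private for every prior and likelihood satisfying Assumption 1. Then*
$$\epsilon+2\sqrt\delta\ge c_0\,s\,\Gamma,$$
*where $c_0>0$ is a universal constant and $\Gamma$ is as follows.*

| | Any initial law | Fixed $\theta_0$ |
|---|---|---|
| Chain view | $\sqrt{k\ell}$ | $\sqrt{k\ell}+\ell\sqrt d$ |
| Full view | $\sqrt{k\ell\min\{d,\ell\}}$ | $\sqrt{k\ell d}$ |

Since $d\log k\le k+d\log d$, Theorem 1(a) gives $\epsilon=O(s\sqrt{k\ell}+s\ell\sqrt d)$ when $\delta\le1/d$ and $\mu\le\sqrt\ell$. Both of its terms are therefore necessary.

*Proof.* *The models.* Given an $L$-Lipschitz function $g$ and a measurable set $G\subseteq\mathbb R^d$, take binary records with $p(1\mid\theta)=e^{g(\theta)}/(1+e^{g(\theta)})$. Let $y=(0,\dots,0)$ and $\tilde y=(1,0,\dots,0)$. For $J>0$, use the proper prior
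$$\eta(\theta)\propto(1+e^{g(\theta)})^n\,e^{-\|\theta\|^2/J}\,\{1+J\,\mathbf 1_G(\theta)\}.$$

As $J\to\infty$, the acceptance probabilities converge pointwise. By Scheffé's lemma, the laws of the views converge in total variation, so their limits $P,\tilde P$ also satisfy the privacy inequality. In the limit, a chain in $G$ rejects every proposal outside $G$. Moves within $G$ have $\lambda_t=0$ under $P$ and $\lambda_t=\Delta_t$ under $\tilde P$.

If an event $S$ satisfies $P(S)\ge\sqrt\delta$ and $\tilde P(S)\le e^{-x}P(S)$, privacy gives $1\le e^{\epsilon-x}+\sqrt\delta$. Hence
$$\epsilon+2\sqrt\delta\ge x. \tag{11}$$

*A sign test.* Put $m=\lfloor\ell/7\rfloor\ge\ell/14$, and suppose that $P(\theta_0\in G)\ge3^{-m}$. Suppose also that the view determines signs $Y_1,\dots,Y_k$ with the following properties given $\theta_0\in G$:

- under $P$ they are independent and fair;
- under $\tilde P$ each equals $1$ with conditional probability at least $1/2+\zeta$, given the earlier ones.

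We claim that
$$\epsilon+2\sqrt\delta\ge\zeta\sqrt{km/2}. \tag{12}$$

Form $m$ disjoint blocks of $N=\lfloor k/m\rfloor\ge k/(2m)$ signs. Let $S$ be the event that $\theta_0\in G$ and every block sum is at most $-\sqrt N/2$. A sum of $N$ fair signs has fourth moment at most $3N^2$. By the Paley–Zygmund inequality and symmetry, each block meets its condition with probability at least $3/32$. So $P(S)\ge32^{-m}\ge\sqrt\delta$.

Under $\tilde P$, the signs can be coupled to dominate independent signs with success probability exactly $1/2+\zeta$. Passing to those signs can only increase the probability of $S$. On $S$, their likelihood ratio with respect to fair signs, taken over the blocks, is
$$\prod_t(1+2\zeta Y_t)\le\exp\Big(2\zeta\sum_tY_t\Big)\le e^{-\zeta m\sqrt N}.$$
Now (11) gives (12).

*Chain view, any initial law.* Take $G=\mathbb R^d$ and $g(\theta)=L\theta(1)$, where $\theta(1)$ is the first coordinate. Put $Y_t=(2A_t-1)\operatorname{sign}Z_t(1)$. These signs are independent under both laws, and fair under $P$. Let $c_1=\min_{[-1,1]}a_1'>0$ and $U\sim\mathcal N(0,1)$. Their bias under $\tilde P$ is
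$$\zeta=\tfrac12\,\mathbb E[a_1(s|U|)-a_1(-s|U|)]\ge c_1s\,\mathbb E\min\{1,|U|\}.$$
The bound follows from (12).

*Full view.* For $1\le r\le d$ and phases $\varphi_i$, take
$$g(\theta)=\frac s{\sqrt r}\sum_{i=1}^r\Big\{1-\cos\Big(\frac{\theta(i)}h-\varphi_i\Big)\Big\}. \tag{13}$$
This function is $L$-Lipschitz. Let $G$ be the set where all $r$ cosines are at least $1/2$. On $G$,
$$b\ge\tfrac12(1-e^{-1/2})s\sqrt r\ge0.19\,s\sqrt r,$$
and always $|\Delta_t|\le2s\sqrt r\le2/5$.

Put $Y_t=\operatorname{sign}\{\hat D_t-D(y,\theta_{t-1},\theta'_t)\}$. These signs are independent and fair under $P$. Under $\tilde P$, a chain started in $G$ stays there. Using $\Phi(z)\ge\frac12+(z-|z|^3/6)\Phi'(0)$, the conditional probability of $Y_t=1$ is
$$\mathbb E[\Phi(\Delta_t)\mid\theta_{t-1}]\ge\tfrac12+(0.19-0.06)\,\Phi'(0)\,s\sqrt r\ge\tfrac12+s\sqrt r/20 .$$

For an arbitrary initial law take $r=\min\{d,m\}$. The average of $P(\theta_0\in G)$ over independent uniform phases is $3^{-r}$, so some choice of phases gives at least $3^{-m}$. For fixed $\theta_0$ take $r=d$ and $\varphi_i=\theta_0(i)/h$, so that $\theta_0\in G$. In both cases (12) gives the stated bound.

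*Chain view, fixed $\theta_0$.* Use (13) with $r=d$ and $\varphi_i=\theta_0(i)/h$, but now take $G=\mathbb R^d$. Let $S$ be the event that the first $m$ proposals are rejected. Then
$$P(S)=(1-a_1(0))^m\ge3^{-m}\ge\sqrt\delta.$$
From $\theta_0$, the increment $\Delta_t$ lies in $[0,2/5]$ and has mean at least $s\sqrt d/3$. So the rejection probability is smaller under $\tilde P$ by at least $c_1s\sqrt d/3$, and
$$\tilde P(S)\le\exp(-c_1ms\sqrt d/3)\,P(S).$$
By (11) this gives the term $\ell\sqrt d$. Averaging with the bound for an arbitrary initial law completes the proof. $\square$

#### 3.2.2 The data sharing context

In the data sharing scheme of Yıldırım (2016), the records are divided among $N$ owners. Each publishes its own part of $D$ with independent $\mathcal N(0,\sigma^2)$ noise, and the acceptance test uses the penalty $N\sigma^2/2$.

Changing one record shifts the mean of exactly one message per iteration, by $\Delta_t$. The proof of Theorem 1(b) therefore applies, with the same $\mu$, to the view containing every owner's messages. Here the initial value and the proposals must come from a source of randomness that no owner controls.

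### 3.3 Smooth likelihoods and exponential families

For smooth models, $b$ is uniformly small and Propositions 1 and 2 are not needed. The concentration idea of Zhang et al. (2024), combined with Lemma 2 in place of clipping, gives the following bound.

**Proposition 3.** *Suppose that each function $g$ in Assumption 1 is also twice continuously differentiable, with $|\operatorname{tr}\nabla^2g|\le H$. Then for any initial law the full view is $(\epsilon(\mu),\delta)$-differentially private with*
$$\mu=\frac{(s+Hh^2/2)\sqrt k+s\sqrt{2\log(4/\delta)}}{\sigma}.$$

*Proof.* Itô's formula gives $|b|\le Hh^2/2$. By (3) and Lemma 1, $\sum_t\Delta_t^2\le\sigma^2\mu^2$ with probability at least $1-\delta/4$. Apply Lemma 2 as in the proof of Theorem 1(b). $\square$

For an exponential family in its natural parametrisation, with bounded sufficient statistic $S$, the function $g$ is affine. Thus $H=0$ and $L=\sup_{z,\tilde z}\|S(z)-S(\tilde z)\|$. When $k\gg\log(1/\delta)$, we get $\mu\sim s\sqrt k/\sigma$ in place of $s\sqrt{kd}/\sigma$. For logistic regression with covariates in the unit ball, one can take $L=2$ and $H=1/4$.

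## 4 Conclusion

Accounting for the randomness of the proposals multiplies the number of private iterations of the penalty algorithm by a factor of order $d$, even though the proposals are public. For the chain view, Theorems 1 and 2 determine the optimal order over Lipschitz models. For the full view, they show that the gain requires a random initial value and loses at least one logarithmic factor.

We do not know whether the remaining factor $\log_2(9d)$ in Theorem 1(b) is necessary. Our proofs also rely on Gaussian proposals, and it would be useful to know which other proposals have the same property.

## A Appendix

*Proof (Lemma 1).* Take $K=1$ and $0<w<1/2$. Integrating the sub-Gaussian bound over $u\sim\mathcal N(0,2w)$ gives $\mathbb E[e^{w\xi_t^2}\mid\text{past}]\le(1-2w)^{-1/2}$. Hence $\mathbb Ee^{w\|\xi\|^2}\le(1-2w)^{-k/2}$.

Put $r=\sqrt k+\sqrt{2x}$ and choose $1-2w=k/r^2$. Markov's inequality gives
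$$\log P(\|\xi\|>r)\le k\log\big(1+\sqrt{2x/k}\big)-\sqrt{2kx}-x\le-x.\qquad\square$$

*Proof (Lemma 2).* Let $X=\log(dP/d\tilde P)$ and $V=\sum_iv_i$. Conditioning successively and using (10) gives
$$\mathbb E_P\exp\{uX-u(u+1)V/2\}\le1 .$$
With $u=\sqrt{2\log(4/\delta)}/\mu$, it follows that
$$P(X>\epsilon(\mu),\,V\le\mu^2)\le\exp\{-u\epsilon(\mu)+u(u+1)\mu^2/2\}=\delta/4 .$$
So $P(X>\epsilon(\mu))\le\delta$. Finally, $P(S)\le e^{\epsilon(\mu)}\tilde P(S)+P(X>\epsilon(\mu))$ for every $S$. $\square$
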